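# A short convergence proof for the subgradient method in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello Cruz extended the projected subgradient method to convex vector optimization in finite dimensions. His main theorem assumes that the value of some feasible point lies below the values of all but finitely many iterates. It concludes that the iterates are bounded and that every cluster point is weakly efficient. We give a short, self-contained proof for an arbitrary closed, convex and pointed ordering cone. Under the same assumption, we show that the whole sequence converges if the cone is polyhedral. Two examples show that boundedness cannot replace the assumption, and that the whole sequence need not converge for the Lorentz cone.

**Keywords:** Nonsmooth optimization, projected subgradient method, vector optimization, weak efficiency.

**Mathematics Subject Classification (2020):** 90C25, 90C29.

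## 1 Introduction

We begin by fixing notation. All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The set $C\subset\mathbb R^n$ is nonempty, closed and convex, and $K\subset\mathbb R^m$ is a closed, convex and pointed cone. We write $u\preceq u'$ if $u'-u\in K$, and $u\prec u'$ if $u'-u\in\operatorname{int}K$. For $f:\mathbb R^n\to\mathbb R^m$, the problem is

$$\min\nolimits_K\ f(x)\quad\text{subject to}\quad x\in C. \tag{1}$$

Its solution set $S^*$ consists of the *weakly efficient* points: those $a\in C$ for which no $z\in C$ satisfies $f(z)\prec f(a)$.

Let $K^*=\{y:\langle y,u\rangle\ge0\ \ \forall u\in K\}$. Fix a compact set $G\subset K^*\setminus\{0\}$ whose convex conic hull is $K^*$, and put

$$\theta(u):=\max_{y\in G}\langle y,u\rangle .$$

This function is convex, continuous and nondecreasing for $\preceq$. Moreover, $u\preceq0$ if and only if $\theta(u)\le0$, and $u\prec0$ implies $\theta(u)<0$.

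Throughout, $f$ is $K$-convex, that is, $f(\lambda x+(1-\lambda)z)\preceq\lambda f(x)+(1-\lambda)f(z)$ for all $x,z\in\mathbb R^n$ and $\lambda\in[0,1]$. Its subdifferential, studied in [7], is

$$\partial f(x):=\{U\in\mathbb R^{m\times n}: U(z-x)\preceq f(z)-f(x)\ \ \forall z\in\mathbb R^n\}.$$

Bello Cruz [2] proposed a subgradient method for (1), recalled in Section 2. He analyzed the generated sequence $\{x^k\}$ under the assumption that

$$T:=\{x\in C: f(x)\preceq f(x^k)\text{ for all sufficiently large }k\}\neq\emptyset. \tag{2}$$

His main result [2, Theorems 1 and 2, Corollary 1] states that $\{x^k\}$ is then bounded and has all its cluster points in $S^*$. Assumptions of this type come from descent methods [5, 6]. There, monotonicity puts the cluster points in $T$, and a quasi-Fejér argument gives convergence. The subgradient method is not monotone, so this route is unavailable.

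The proof in [2], the only one we know, introduces multipliers for the subproblem, bounds the step lengths, finds one weakly efficient cluster point, and then studies the excursions of a scalar sequence between two levels. We need none of these steps. We show that for any $x\in C$, any cluster point can be exchanged for one that is no farther from $x$ and is not strictly dominated by $x$. Taking $x$ to be a suitable midpoint finishes the proof.

Our argument also closes a gap. Inequality (27) of [2] and the last display in the proof of its Theorem 2 both require $\min_{y\in G}\langle y,f(x^k)-f(x)\rangle\ge0$, which can fail for a general $x\in C$. That proof uses (2) only to obtain boundedness, and Example 1 below shows that boundedness is not enough.

Several ingredients are known. Propositions 1 and 2 are essentially Propositions 2, 4 and 5 of [2], and Lemma 1 is covered by [2, 7]. All are proved again here. Lemma 2 is the usual three-point inequality; see [3], and [8] for a similar use of strong convexity with several objectives. The stopping index in Proposition 3 adapts classical reasoning for scalar subgradient methods [1, 4, 10]. We have not found the midpoint argument, Corollary 1 or the two examples elsewhere.

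Section 2 states the method and Section 3 contains two elementary lemmas. Section 4 proves the theorem and then discusses its sharpness.

## 2 The subgradient method for vector optimization

The method of [2] uses a prescribed sequence with

$$\beta_k>0,\qquad\sum_{k}\beta_k=\infty,\qquad\sum_{k}\beta_k^2<\infty. \tag{3}$$

**Algorithm A**

**Initialization step:** Choose $x^0\in C$.

**Iterative step:** Choose any $U^k\in\partial f(x^k)$. Set $\eta_k:=\max_{y\in G}\|(U^k)^Ty\|$ and $t_k:=\beta_k/\eta_k$. Let $v^k$ be the minimizer over $C-x^k$ of

$$\psi_k(w):=\|w\|^2+2t_k\,\theta(U^kw). \tag{4}$$

Stop if $v^k=0$. Otherwise set $x^{k+1}:=x^k+v^k$.

If $\eta_k=0$, we take $t_k:=\beta_k$; then $v^k=0$ and the method stops. All iterates lie in $C$ by construction. For $K=\mathbb R_+$ and $G=\{1\}$, this is the normalized projected subgradient method.

## 3 Preliminaries

Apart from basic facts about dual cones, we use one result from the literature: a finite convex function on $\mathbb R^n$ is Lipschitz on each bounded set, and its subgradients on that set are uniformly bounded [9, Theorems 10.4 and 24.7].

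**Lemma 1.** *On each bounded set, $f$ is Lipschitz and its subgradients are uniformly bounded.*

*Proof.* Since $K$ is pointed, $K^*$ contains a basis $y_1,\dots,y_m$ of $\mathbb R^m$. Each function $\langle y_i,f(\cdot)\rangle$ is finite and convex, and $U^Ty_i$ is a subgradient of it at $x$ whenever $U\in\partial f(x)$. Apply the scalar result to these $m$ functions. □

**Lemma 2.** *Let $\psi-\|\cdot\|^2$ be a finite convex function, and let $v$ minimize $\psi$ over a convex set $W$. Then $\psi(v)+\|w-v\|^2\le\psi(w)$ for all $w\in W$.*

*Proof.* For $\lambda\in(0,1)$,

$$\psi(v)\le\psi\big((1-\lambda)v+\lambda w\big)\le(1-\lambda)\psi(v)+\lambda\psi(w)-\lambda(1-\lambda)\|w-v\|^2 .$$

Subtract $\psi(v)$, divide by $\lambda$, and let $\lambda\to0$. □

## 4 Convergence analysis

For $x\in C$, define

$$D_k(x):=\|x^k-x\|^2+\sum_{j\ge k}\beta_j^2 .$$

**Proposition 1.** *If $v^k=0$, then $x^k\in S^*$. Otherwise, for all $x\in C$,*

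$$D_{k+1}(x)\le D_k(x)+2t_k\,\theta\big(f(x)-f(x^k)\big). \tag{5}$$

*Proof.* Apply Lemma 2 to $\psi_k$ with $w=x-x^k$. Since $U^kw\preceq f(x)-f(x^k)$, we obtain

$$\psi_k(v^k)+\|x^k+v^k-x\|^2\le\|x^k-x\|^2+2t_k\,\theta\big(f(x)-f(x^k)\big).$$

If $v^k=0$, this says that $\theta(f(x)-f(x^k))\ge0$ for all $x\in C$, so $x^k\in S^*$. Otherwise (5) follows, because the definition of $t_k$ gives $\psi_k(v^k)\ge\|v^k\|^2-2\beta_k\|v^k\|\ge-\beta_k^2$. □

From here through Corollary 1, the sequence $\{x^k\}$ is infinite and (2) holds. Fix $\hat x\in T$. Adding a constant to $f$ changes neither the iterates nor $S^*$, so we may assume that $f(\hat x)=0$. Let $\Omega\subset C$ be the set of cluster points of $\{x^k\}$.

**Proposition 2.** *The distances $\|x^k-\hat x\|$ converge to a finite limit $R$, and $\sum_kt_k=\infty$. In particular, $\{x^k\}$ is bounded, and*

$$\|b-\hat x\|=R\quad\text{and}\quad f(b)\succeq0\qquad\text{for all }b\in\Omega. \tag{6}$$

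*Proof.* By (5), $D_k(\hat x)$ is eventually nonincreasing, so $\|x^k-\hat x\|$ converges. By Lemma 1, $\{\eta_k\}$ is then bounded, so (3) gives $\sum_k t_k=\infty$. Finally, (6) follows because $f$ is continuous and $K$ is closed. □

**Proposition 3.** *For every $a\in\Omega$ and $x\in C$, there is $b\in\Omega$ such that*

$$\|b-x\|\le\|a-x\|\quad\text{and}\quad\theta\big(f(x)-f(b)\big)\ge0 .$$

*Proof.* Choose $k_i\to\infty$ with $x^{k_i}\to a$. Let $j_i$ be the first index $j\ge k_i$ with $\theta(f(x)-f(x^j))\ge-1/i$. It exists, since otherwise (5) and $\sum_k t_k=\infty$ would force $D_j(x)\to-\infty$. By (5) again,

$$\|x^{j_i}-x\|^2\le D_{j_i}(x)\le D_{k_i}(x)\longrightarrow\|a-x\|^2 .$$

Take for $b$ any cluster point of $\{x^{j_i}\}$. □

We now choose $x$ so that $b$ must stay close to $a$.

**Theorem 1.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm A, and assume $T\ne\emptyset$. Then $\{x^k\}$ is bounded and all its cluster points belong to $S^*$. In particular, if (1) has a unique solution, then $\{x^k\}$ converges to it.*

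*Proof.* Boundedness is in Proposition 2. Fix $a\in\Omega$ and $z\in C$. It suffices to find $y\in G$ with $\langle y,f(z)-f(a)\rangle\ge0$, since this excludes $f(z)\prec f(a)$.

For $s\in(0,1]$, apply Proposition 3 to $a$ and the midpoint

$$x:=\tfrac12(\hat x+w),\qquad\text{where}\quad w:=a+s(z-a).$$

We obtain $b_s\in\Omega$ and $y_s\in G$ with $\|b_s-x\|\le\|a-x\|$ and $\langle y_s,f(b_s)\rangle\le\langle y_s,f(x)\rangle$.

For every point $p$, the parallelogram law gives

$$2\|p-x\|^2=\|p-\hat x\|^2+\|p-w\|^2-\tfrac12\|w-\hat x\|^2. \tag{7}$$

By (6), $a$ and $b_s$ are equally far from $\hat x$. Hence $\|b_s-w\|\le\|a-w\|$, and so $\|b_s-a\|\le2s\|z-a\|$. By Lemma 1, the vector $d_s:=f(b_s)-f(a)$ satisfies $\|d_s\|\le Ls$, with $L$ independent of $s$.

Convexity and $f(\hat x)=0$ give $2f(x)\preceq f(w)\preceq f(a)+s(f(z)-f(a))$. Substituting this into $2\langle y_s,f(b_s)\rangle\le2\langle y_s,f(x)\rangle$ yields

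$$\langle y_s,f(a)\rangle+2\langle y_s,d_s\rangle\le s\,\langle y_s,f(z)-f(a)\rangle. \tag{8}$$

Let $s\to0$ along a sequence for which $y_s\to y\in G$. In the limit, (8) gives $\langle y,f(a)\rangle\le0$. Since $f(b_s)\succeq0$, it follows that $\langle y,d_s\rangle\ge0$ for every $s$. Also $\langle y_s,f(a)\rangle\ge0$, because $f(a)\succeq0$. Returning to (8), we get

$$\langle y_s,f(z)-f(a)\rangle\ \ge\ \frac2s\,\langle y_s-y,d_s\rangle\ \ge\ -2L\|y_s-y\| .$$

Passing to the limit gives $\langle y,f(z)-f(a)\rangle\ge0$, as required. The last assertion holds because a bounded sequence with only one cluster point converges. □

This completes the proof of the main result of [2]. The rest of the section examines whether it can be strengthened. For polyhedral cones, including the multiobjective case $K=\mathbb R^m_+$, the same midpoint gives more.

**Corollary 1.** *Under the assumptions of Theorem 1, if $K$ is polyhedral, then $\{x^k\}$ converges to a point of $S^*$.*

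*Proof.* Write $K=\{u:\langle y,u\rangle\ge0\ \ \forall y\in Y\}$ with $Y$ finite. Take $a\in\Omega$ and $x:=\frac12(\hat x+a)$, so that $f(x)\preceq\frac12f(a)$. Let $y\in Y$. By (6), there are two cases.

- If $\langle y,f(a)\rangle=0$, then $\langle y,f(x)\rangle\le0\le\langle y,f(x^k)\rangle$ for all large $k$.
- If $\langle y,f(a)\rangle>0$, then $\langle y,f(x)\rangle<\langle y,f(x^k)\rangle$ whenever $x^k$ is close enough to $a$.

Thus there is $\delta>0$ such that $f(x)\preceq f(x^k)$ whenever $k$ is large and $\|x^k-a\|^2<2\delta$.

By (7) with $w=a$, we have $E_k:=2D_k(x)-R^2/2=\|x^k-a\|^2+o(1)$. For large $k$, inequality (5) therefore shows that $E_k<\delta$ implies $E_{k+1}\le E_k$. As $\liminf E_k=0$, we conclude that $E_k\to0$. Hence $x^k\to a$, and $a\in S^*$ by Theorem 1. □

In both examples below, $C$ is the whole space, and we identify the steps by the following observation:

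$$\text{if } y\in G,\quad v=-t_k(U^k)^Ty\quad\text{and}\quad\theta(U^kv)=\langle y,U^kv\rangle,\quad\text{then } v^k=v. \tag{9}$$

Indeed, $v$ minimizes $\|w\|^2+2t_k\langle y,U^kw\rangle$, a minorant of $\psi_k$ that agrees with $\psi_k$ at $v$. We prescribe $t_k$ and then define $\beta_k:=t_k\eta_k$.

**Example 1 (a bounded sequence with a cluster point outside $S^*$).** Let $K=\mathbb R^2_+$ and $G=\{e_1,e_2\}$. For $(u,\xi)\in\mathbb R^2\times\mathbb R^2$, define

$$F_1(u)=\tfrac12\|u\|^2,\qquad F_2(u)=\tfrac12(u_1-1)^2+(u_2-1)^2,$$

$$f(u,\xi)=\big(F_1(u)+|\xi_1|+7|\xi_2|,\ \ F_2(u)+7|\xi_1|+|\xi_2|\big).$$

Let $\{i,j\}=\{1,2\}$, $u\in[0,1]^2$ and $\xi_j=0$, and let $\sigma\in\{1,-1\}$ be a subgradient of $|\cdot|$ at $\xi_i$. Choose the subgradient of $f$ whose rows are

$$g_i=(\nabla F_i(u),\,\sigma e_i),\qquad g_j=(\nabla F_j(u),\,7\sigma e_i).$$

Then $7\le\eta_k\le8$ and $\langle g_i,g_j\rangle\ge7-\frac34>6\ge\|g_i\|^2$. By (9), $v^k=-t_kg_i$.

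Start from $\xi=0$ and make two steps with the same $t\le\frac12$, first with $\sigma=1$ and then with $\sigma=-1$. This pair returns $\xi$ to $0$ and performs two gradient steps on $F_i$, which keep $u$ in $[0,1]^2$. Use $t=1/(\ell+1)$ in the $\ell$-th pair, $\ell\ge1$, so that (3) holds.

Now alternate phases with $i=2$ and $i=1$, long enough that they end ever closer to $u=(1,1)$ and $u=(0,0)$, respectively. The sequence is bounded. In the phases with $i=1$, the point $u$ moves straight toward the origin with vanishing steps, so $(\frac12,\frac12,0,0)$ is a cluster point. It is not weakly efficient, since both components of $f$ have derivative $-\frac12$ there in the direction $(-3,2,0,0)$.

**Example 2 (a nonconvergent sequence with $T\neq\emptyset$).** Let $K=\{(p,r)\in\mathbb R^2\times\mathbb R:\|p\|\le r\}$ and $G=\{(-\nu,1):\|\nu\|=1\}$. (Rescaling $G$ to unit vectors does not change the iterates.) For $(u,\xi)\in\mathbb R^2\times\mathbb R$, define

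$$f(u,\xi)=(u,\ \|u\|+|\xi|).$$

This function is $K$-convex, and $0\in T$ because $f\succeq0=f(0)$. For $u\ne0$ and $e=u/\|u\|$, consider the linear maps

$$U(w,\omega)=\big(w+\omega p,\ \langle e,w\rangle+q\omega\big),\qquad\|p\|+|q|\le1 .$$

Each is a subgradient at $(u,0)$. The one with $(p,q)=(0,-1)$ is also a subgradient at $(u,\xi)$ for $\xi<0$. We have $U^T(-\nu,1)=(e-\nu,\ q-\langle\nu,p\rangle)$, so $2\le\eta_k\le3$.

Given $t>0$ and $0<c\le\frac13$, we make two steps from $(u,0)$. In each, the $\mathbb R^2$-component of $Uv$ vanishes, so (9) applies.

1. Rotate $e$ counterclockwise to the unit vector $\nu$ with $\|\nu-e\|=c^2$. Take $p=(\nu-e)/c$ and $q=c+\langle\nu,p\rangle$, so that $\|p\|+|q|\le3c\le1$. With $t_k=t$, the step is $v=t(\nu-e,-c)$. It leads to $(u',-tc)$, where $u'=u+t(\nu-e)$.
2. Take $(p,q)=(0,-1)$, $\nu=u'/\|u'\|$ and $t_{k+1}=tc$. The step is $v=(0,tc)$, and it leads to $(u',0)$.

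Start with $\|u\|=1$, and use $t=\ell^{-2/3}$ and $c=\frac13\ell^{-1/6}$ in the $\ell$-th pair, $\ell\ge1$. Then (3) holds. The radial component of $u'-u$ is $-tc^4/2=-\ell^{-4/3}/162$, so $\|u\|\ge\frac12$ throughout. By Theorem 1, $\|u\|$ is also bounded above. The tangential component is counterclockwise and lies between $1/(18\ell)$ and $1/(9\ell)$. Hence the polar angle of $u$ increases by an amount of exact order $1/\ell$ in the $\ell$-th pair. The point $u$ winds around the origin infinitely often, and $\{x^k\}$ does not converge.

Thus, for general cones, neither can (2) be weakened to boundedness in Theorem 1, nor can its conclusion be strengthened to convergence of the whole sequence.
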